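\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\bN}{\bar N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\title{The Rate of Online Mirror Descent in Large Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Mirror Descent (OMD) is used to solve monotone Mean Field Games with billions of states. Perolat et al.\ proved that it converges in continuous time and asked at what rate. We determine the best rate that holds independently of the number of states. For strongly monotone couplings with condition number $\kappa$, the worst-case exploitability of the current policy decays as $t^{-\Theta(1/\kappa)}$: the condition number enters the exponent. Both bounds hold for every steep, strongly convex, continuous regularizer, in continuous and in discrete time. They also hold for the entropic algorithm with a constant step size. The lower bound is attained by predator--prey games with one decision per player and logarithmically many states. On these games OMD reaches an approximate equilibrium in polynomial time, and can leave it exponentially much later. For monotone potential games, the worst-case rate in continuous time is $\Theta(t^{-1/2})$.
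\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) \cite{LL,HMC} describe strategic interactions in very large populations. Their state spaces are often very large too. A guarantee for an MFG solver is therefore most useful when its constants do not depend on the number of states. Continuous time Fictitious Play has such a guarantee: in any monotone game, its exploitability is $O(1/t)$ \cite{Perrin,Perolat}.

Perolat et al.\ \cite{Perolat} proposed to use Online Mirror Descent (OMD) instead. The algorithm adds up the $Q$-functions of its past policies and plays the softmax of the sum. They ran it on games with more than $10^{11}$ states, found it faster than Fictitious Play, and observed that its speed depends little on the size of the game. It has since become a standard method. They proved convergence of the continuous time dynamics under strict monotonicity, and left the rate as an open problem. The later rates that we know of concern modified algorithms or regularized games (Section~\ref{sec:related}).

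We study the unmodified algorithm for couplings that are Lipschitz and strongly monotone in the state distribution. Let $\kappa$ be the ratio of the two constants. By analogy with gradient methods, one might expect a fixed power of $t$, with a prefactor depending on $\kappa$. This is false.

Our first contribution is an upper bound of order $t^{-c/\kappa}$ on the exploitability of every iterate. Its prefactor is polynomial in $\kappa$, the horizon and the number of populations, and is independent of the number of states. The proof centers the Lyapunov function of \cite{Perolat} at each past iterate in turn. The resulting inequalities limit how much of its decrease can occur in a short time interval.

Our second and main contribution is a lower bound of order $t^{-C/\kappa}$, for every regularizer. It holds in the network zero-sum model of \cite{Perolat}, with two populations and a small linear aversion to crowds. The game is a food chain that passes an imperceptible deviation from equilibrium through faster and faster groups of players, until it becomes visible. Thus the time needed to \emph{stay} within exploitability $\varepsilon$ is $(1/\varepsilon)^{\Theta(\kappa)}$, although the time needed to \emph{reach} it is $O(\kappa/\varepsilon^2)$.

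Third, we show that this phenomenon disappears in monotone potential games, where the worst-case rate in continuous time is exactly $t^{-1/2}$. Even there, OMD has no uniform $O(1/t)$ bound.

\section{Preliminaries on Mean Field Games}

We use the model of \cite{Perolat} with separable rewards. There are $N_p$ populations, finite sets $\X$ of states and $\A$ of actions with $|\A|\ge2$, and dates $n=0,\dots,N$ with $N\ge1$. We write $\bN=N_p(N+1)$. A player of population $i$ starts from a distribution $\mu^i_0$, follows a policy $\pi^i_n(\cdot|x)$ and moves according to a kernel $P(\cdot|x,a)$. At date $n$ she receives
\[
r^i(x,a,\mu_n)=\bar r^i(x,a)+f^i(x,\mu_n),\qquad |r^i|\le1,
\]
where $\mu_n\in(\Delta\X)^{N_p}$ lists the distributions of all populations. We call $f(\mu)=(f^i(x,\mu))_{i,x}$ the coupling.

{\bf Forward and Backward Equations:} A policy $\pi$ induces distributions
\[
\rho^{i,\pi}_n(x,a)=\mu^{i,\pi}_n(x)\pi^i_n(a|x),\qquad \mu^{i,\pi}_{n+1}(x')=\sum_{x,a}\rho_n^{i,\pi}(x,a)P(x'|x,a).
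\]
Against a fixed sequence $\mu$, its value functions satisfy $V^{i,\pi,\mu}_{N+1}=0$ and
\[
Q^{i,\pi,\mu}_n(x,a)=r^i(x,a,\mu_n)+\sum_{x'}P(x'|x,a)V^{i,\pi,\mu}_{n+1}(x'),\qquad V^{i,\pi,\mu}_n(x)=\ip{\pi^i_n(\cdot|x)}{Q^{i,\pi,\mu}_n(x,\cdot)}.
\]
Brackets denote a sum over all free indices, so $\ip{\rho^\pi}{r(\mu)}$ is the total reward of all populations. Telescoping the backward equation gives the performance difference identity \cite{KL}:
\begin{equation}\label{eq:pdl}
\ip{\rho^{\pi'}-\rho^\pi}{r(\mu)}=\sum_{i,n,x}\mu_n^{i,\pi'}(x)\,\ip{\pi'^i_n(\cdot|x)-\pi^i_n(\cdot|x)}{Q_n^{i,\pi,\mu}(x,\cdot)}.
\end{equation}

{\bf Exploitability:} We set $\phi(\pi)=\max_{\pi'}\ip{\rho^{\pi'}-\rho^\pi}{r(\mu^\pi)}\in[0,2\bN]$. A Nash equilibrium is a policy with $\phi(\pi)=0$.

{\bf Monotonicity:} Let $\kappa\ge1$. A game is {\bf $\kappa$-conditioned} if there is a seminorm $\|\cdot\|\le\|\cdot\|_1$ on $\mathbb R^{N_p\times\X}$ such that, for all $\mu,\mu'\in(\Delta\X)^{N_p}$ and all $z$,
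\begin{align}
\ip{z}{f(\mu)-f(\mu')}&\le\|z\|\,\|\mu-\mu'\|,\label{eq:lip}\\
\ip{\mu-\mu'}{f(\mu)-f(\mu')}&\le-\kappa^{-1}\|\mu-\mu'\|^2.\label{eq:mon}
\end{align}
For example, suppose that $-f$ is $\lambda$-strongly monotone and $L$-Lipschitz in the Euclidean norm, with rewards scaled so that $L\le1$. Then $\|z\|=\sqrt L\|z\|_2$ gives $\kappa=L/\lambda$. For a fixed local coupling this ratio does not depend on $\X$. Seminorms also cover smoothing couplings: $f(\mu)=-M\mu$ has $\kappa=1$ if $M$ is symmetric positive semidefinite with entries in $[-1,1]$.

By \eqref{eq:lip}, $\|f(\mu)-f(\mu')\|_\infty\le\|\mu-\mu'\|$. In particular $f$ is continuous, and Kakutani's theorem gives an equilibrium. We fix one, $\pi^*$, with distributions $\rho^*,\mu^*$. For sequences we set $\|z\|^2=\sum_n\|z_n\|^2$. Then \eqref{eq:lip} and \eqref{eq:mon} hold for sequences, and $\|\mu^\pi-\mu^{\pi'}\|\le2\bN$.

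\section{Background on Online Mirror Descent}

A {\bf regularizer} is a continuous function $h:\Delta\A\to\mathbb R$ that is strongly convex for $\|\cdot\|_1$. We normalize the modulus to $1$, which only rescales time, and put $\Omega=\max(1,\max h-\min h)$. The conjugate $h^*(y)=\max_{p\in\Delta\A}[\ip yp-h(p)]$ is differentiable, and $\Gamma=\nabla h^*$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. We assume that the initial policy $\Gamma(0)$ is not deterministic. This holds for steep regularizers, which are those considered in \cite{Perolat}. For the negative entropy, $\Gamma$ is the softmax and $\Omega=\max(1,\log|\A|)$.

{\bf Discrete and Continuous Time:} The algorithm keeps a table $y_t=(y^i_{n,t}(x,a))$ with $y_0=0$, and plays $\pi_t=\Gamma(y_t)$ state by state. Write $\rho_t,\mu_t$ for the distributions of $\pi_t$, and $r_t=r(\mu_t)$, $Q_t=Q^{\pi_t,\mu_t}$. The updates are
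\[
\text{OMD:}\quad y_{t+1}=y_t+\alpha_tQ_t,\qquad\qquad\text{CTOMD:}\quad \dot y_t=Q_t.
\]
Algorithm~1 of \cite{Perolat} is OMD with a constant step, and their experiments use the entropy.

{\bf Measure of similarity:} For any policy $\pi'$, let
\[
H(\pi',y)=\sum_{i,n,x}\mu^{i,\pi'}_n(x)\Big[h^*(y^i_n(x,\cdot))+h(\pi'^i_n(\cdot|x))-\ip{\pi'^i_n(\cdot|x)}{y^i_n(x,\cdot)}\Big].
\]
Then $H\ge0$, $H(\Gamma(y),y)=0$ and $H(\pi',0)\le\bN\Omega$. By \eqref{eq:pdl}, along CTOMD,
\begin{equation}\label{eq:H}
\frac d{dt}H(\pi',y_t)=-\ip{\rho^{\pi'}-\rho_t}{r_t}.
\end{equation}
This is the computation of \cite[Lemma 3]{Perolat}, where $\pi'$ is an equilibrium. We will also use it with $\pi'=\pi_s$.

\section{Online Mirror Descent: the rate of convergence}

We measure the distance from $\pi_t$ to equilibrium by two nonnegative quantities and their sum:
\[
g_t=\ip{\rho^*-\rho_t}{r(\mu^*)},\qquad u_t^2=-\ip{\mu_t-\mu^*}{f(\mu_t)-f(\mu^*)},\qquad e_t=g_t+u_t^2=\ip{\rho^*-\rho_t}{r_t},
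\]
where $u_t\ge0$.

\begin{lemma}\label{lem:basic}
In a $\kappa$-conditioned game, for all $s,t$,
\[
\ip{\rho_s-\rho_t}{r_t}\ge e_t-g_s-\kappa u_su_t,\qquad \phi(\pi_t)^2\le6\kappa\bN^2e_t,\qquad |\phi(\pi_t)-\phi(\pi_s)|\le3\bN^2\|y_t-y_s\|_\infty.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mon}, $\|\mu_t-\mu^*\|\le\sqrt\kappa\,u_t$. The first claim follows from \eqref{eq:lip} and the identity
\[
\ip{\rho_s-\rho_t}{r_t}=e_t-g_s+\ip{\mu_s-\mu^*}{f(\mu_t)-f(\mu^*)}.
\]
Since $\pi^*$ is a best response to $\mu^*$, \eqref{eq:lip} also gives $\phi(\pi_t)\le g_t+2\bN\sqrt\kappa\,u_t$. By Cauchy--Schwarz, $\phi(\pi_t)^2\le(g_t+4\kappa\bN^2)e_t$, and $g_t\le2\bN$. Finally, let $D=\|y_t-y_s\|_\infty$. The forward equation gives $\|\rho^i_{n,t}-\rho^i_{n,s}\|_1\le(N+1)D$, hence $\|r_t-r_s\|_\infty\le\bN D$. These two changes move $\phi$ by at most $\bN^2D$ and $2\bN^2D$.
\end{proof}

Integrate \eqref{eq:H} first with $\pi'=\pi^*$, and then over $[s,T]$ with $\pi'=\pi_s$. With Lemma~\ref{lem:basic}, this gives
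\begin{equation}\label{eq:two}
\int_0^\infty e_t\,dt\le\bN\Omega,\qquad\qquad\int_s^Te_t\,dt\le(T-s)g_s+\kappa u_s\int_s^Tu_t\,dt\quad(0\le s\le T).
\end{equation}
The first inequality allows short bursts of $e_t$ at arbitrarily late times. The second says that a burst at time $T$ must leave a trace at every earlier time. The next lemma adds up these traces, with $\tau=T-s$. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}[No concentration]\label{lem:conc}
Let $\kappa\ge1$, let $g,u\ge0$ be bounded and measurable on $(0,T]$, and put $E(\tau)=\int_0^\tau(g+u^2)$. Suppose that $E(\tau)\le\tau g(\tau)+\kappa u(\tau)\int_0^\tau u$ for almost every $\tau$. Then $E(\tau)\le2(\tau/T)^{1/(2\kappa)}E(T)$ for all $\tau\le T$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
In a $\kappa$-conditioned game, the following hold for all $t\ge1$.
\begin{enumerate}
\item[(a)] For CTOMD with any regularizer, $\phi(\pi_t)\le7\bN^2(\kappa\Omega)^{1/3}\,t^{-1/(6\kappa)}$.
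\item[(b)] For entropic OMD with a constant step $\alpha\le\bar\alpha:=(20000\,\kappa\bN^4)^{-1}$,
\[\phi(\pi_t)\le15\bN^2(\kappa\Omega)^{1/3}(\alpha t)^{-1/(12\kappa)}.\]
\item[(c)] For OMD with any regularizer and $\alpha_t=(t+1)^{-1/2}$, and an absolute constant $C$,
\[\phi(\pi_t)\le C\bN^3(\kappa\Omega\log 2t)^{1/3}\,t^{-1/(24\kappa)}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here, and (b) and (c) in Appendix~\ref{app:disc}. Fix $T\ge1$, and let $\phi=\phi(\pi_T)$ and $\tau=\phi/(6\bN^3)\le1$. Since $|Q_t|\le\bN$, Lemma~\ref{lem:basic} gives $\phi(\pi_t)\ge\phi/2$ on $[T-\tau,T]$. By Lemmas~\ref{lem:basic} and~\ref{lem:conc} and \eqref{eq:two},
\[
\frac{\phi^3}{24\bN^3}=\frac{\tau\phi^2}4\le6\kappa\bN^2\int_{T-\tau}^Te_t\,dt\le12\kappa\bN^3\Omega\,T^{-1/(2\kappa)}.\qedhere
\]
\end{proof}

{\bf The exponent must depend on $\kappa$:} In the lower bounds, a \emph{run} is a trajectory of CTOMD, or of OMD with any steps $\alpha_t\in(0,1]$ such that $\sum_t\alpha_t=\infty$. Runs always start from $y_0=0$.

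\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $N_p\ge2$, $N\ge1$, $\A$ and a regularizer $h$. There is $c_h>0$ such that, for every $\kappa\ge96$ and every integer $K\ge1$, some $\kappa$-conditioned game with $O(K)$ states satisfies, along every run,
\[
\phi(\pi_t)\ge c_h\,(\kappa K)^{-C}e^{-CK/\kappa}\qquad\text{for some }t\ge4^K.
\]
The coupling of this game is local, linear and strongly monotone in the Euclidean norm.
\end{theorem}

Section~\ref{sec:games} describes the game and Appendix~\ref{app:lower} proves the theorem. The proof also covers, for a constant step $\alpha\le1$, optimistic OMD, which plays $\Gamma(y_t+\alpha Q_{t-1})$, and the implicit scheme $y_{t+1}=y_t+\alpha Q_{t+1}$.

The \emph{settling time} of a run is $\inf\{T:\phi(\pi_t)\le\varepsilon\text{ for all }t\ge T\}$.

\begin{corollary}[Worst-case complexity of OMD]\label{cor:settle}
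Fix $N_p\ge2$, $N$, $\A$, $h$ and one of the three algorithms of Theorem~\ref{thm:upper}, with $\alpha=\bar\alpha$ in case (b). Let $T(\varepsilon,\kappa)$ be the supremum of the settling time over all $\kappa$-conditioned games on all finite state spaces. There are absolute constants $c,C>0$, and $\varepsilon_0>0$ depending only on the fixed data, such that
\[
(1/\varepsilon)^{c\kappa}\le T(\varepsilon,\kappa)\le(1/\varepsilon)^{C\kappa}\qquad\text{for all }\kappa\ge1\text{ and }\varepsilon\le\varepsilon_0\kappa^{-C}.
\]
\end{corollary}

\begin{corollary}[Most iterates are good]\label{cor:hit}
In a $\kappa$-conditioned game, CTOMD spends a total time of at most $6\kappa\bN^3\Omega/\varepsilon^2$ with $\phi(\pi_t)>\varepsilon$. Entropic OMD with a constant step $\alpha\le\bar\alpha$ has at most $12\kappa\bN^3\Omega/(\alpha\varepsilon^2)$ such iterates.
\end{corollary}

\begin{corollary}[Further lower bounds]\label{cor:more}
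In the setting of Theorem~\ref{thm:lower}, with new constants $c_h$ and $C$, the following hold along every run.
\begin{enumerate}
\item[(a)] Some $O(K)$-conditioned game with $O(K)$ states has $\phi(\pi_t)\ge c_hK^{-C}$ at a time $t\ge4^K$.
\item[(b)] The same holds for a coupling that is $1$-cocoercive, that is, $\ip{\mu-\mu'}{f(\mu)-f(\mu')}\le-\|f(\mu)-f(\mu')\|_2^2$. Hence cocoercive games admit no polynomial rate independent of $|\X|$.
\item[(c)] For each $\kappa\ge96$, a single $\kappa$-conditioned game with countably many states has $\phi(\pi_t)\ge t^{-C/\kappa}$ at arbitrarily large times.
\end{enumerate}
\end{corollary}

The corollaries are proved in Appendix~\ref{app:cor}.

{\bf Restriction to potential games:} When the coupling is a gradient, strong monotonicity is not needed and the exponent is exactly $1/2$. The proof is in Appendix~\ref{app:pot}.

\begin{theorem}[Potential games]\label{thm:pot}
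If $f$ is the gradient of a concave function and satisfies \eqref{eq:lip}, then CTOMD satisfies $\phi(\pi_t)\le(8\bN^3\Omega/t)^{1/2}$. Conversely, for every regularizer $h$ and all large $T$, there is a game with five states and $f(\mu)=-\mu/2$ in which every run has $\phi(\pi_t)\ge c_hT^{-1/2}$ for some $t\ge T-1$.
\end{theorem}

\section{The slow games}\label{sec:games}

\subsection{Predator--prey networks}

{\bf Environment:} Population 1 chases population 2, and both have a small aversion to their own crowd:
\begin{equation}\label{eq:pp}
f^1(x,\mu)=\tfrac12\big(\mu^2(x)-\lambda\mu^1(x)\big),\qquad f^2(x,\mu)=\tfrac12\big(-\mu^1(x)-\lambda\mu^2(x)\big),\qquad\lambda=2/\kappa.
\end{equation}
This has the network zero-sum form of \cite{Perolat}. Any further populations stay in an absorbing idle state and have $f^i(x,\mu)=-\lambda\mu^i(x)/2$. For $\kappa\ge96$, \eqref{eq:lip} and \eqref{eq:mon} hold with the Euclidean norm.

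Only the action at date $0$ matters. Choose an action to which $\Gamma(0)$ gives a probability in $(0,1)$, and call it action $0$. All other actions have the same effect, and we refer to them together as action $1$. Players are divided into \emph{groups} $j$, each with its own initial state and a mass $m_j$. Let $p_j$ be the probability that group $j$ plays $1$, and let $d_j$ be the difference between the $Q$-values of actions $1$ and $0$. Then
\begin{equation}\label{eq:phi}
\phi=\sum_jm_j\big(\max(d_j,0)-p_jd_j\big).
\end{equation}

\begin{lemma}[Networks]\label{lem:net}
Take an oriented bipartite graph of maximum degree at most $3$. Give each node $\nu$ a gain $b_\nu\in(0,1]$ and some groups $j\in\nu$. Give each group a mass $m_j$, a reference value $p^\circ_j\in[0,1]$ and a drift $|c_j|\le1/8$, with $\sum_jm_j\le1$. Then there is a game with coupling \eqref{eq:pp}, and a bounded number of states per node and per group, in which
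\[
d_j=c_j+\frac{b_\nu}{36}\Big(\sum_{\nu'\to\nu}o_{\nu'}-\sum_{\nu\to\nu'}o_{\nu'}-3\lambda o_\nu\Big)\quad(j\in\nu),\qquad o_\nu=b_\nu\sum_{j\in\nu}m_j(p_j-p_j^\circ).
\]
\end{lemma}
\begin{proof}
Assign the two sides of the graph to the two populations. Add half-edges so that every node has degree $3$, and create two states $x_e^\pm$ for each edge or half-edge $e$. A player of node $\nu$ who plays $a\in\{0,1\}$ moves to $x_e^\pm$ with probability $(1\pm s_{\nu,e}b_\nu a)/6$ for each $e$ at $\nu$, where $s_{\nu,e}$ is a sign. She then moves to the idle state, where all unused mass starts.

For the population $i$ of $\nu$, we have $\mu_1^i(x_e^+)-\mu_1^i(x_e^-)=s_{\nu,e}b_\nu\sum_{j\in\nu}m_jp_j/3$. The coupling contributes $\sum_e(s_{\nu,e}b_\nu/6)(f^i(x_e^+,\mu_1)-f^i(x_e^-,\mu_1))$ to $d_j$. This gives the stated formula for $c_j=p_j^\circ=0$, and the product of the two signs on an edge selects its orientation. The remaining terms are constants, which we pay as the reward $\bar r$ of action $1$ in the initial state of the group. They are at most $1/8+1/36$ in absolute value, so $|r|\le1$.
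\end{proof}

\subsection{A food chain}

{\bf Environment:} The main part of the network is a path $0\to1\to\dots\to K+1$, along which the gain doubles. Each node contains a group that we call its \emph{relay}. Let $z_k$ be the score that relay $k$ has accumulated for action $1$. Up to small terms,
\[
\dot z_k=\omega_k\,(p_{k-1}-4p_{k+1}-\eta p_k),\qquad p_k\approx\one_{z_k>0},\qquad\omega_{k+1}=4\omega_k,\qquad\eta=12/\kappa.
\]

{\bf Mechanism:} We give an informal account, which Appendix~\ref{app:lower} makes precise. Suppose that $z_k$ is large and positive, and that $z_{k+1}$ has just crossed zero. Without crowd aversion, $z_k$ now falls at speed $\omega_{k+1}$ and $z_{k+1}$ rises at the same speed. The whole score is handed to a relay that is four times faster. A suitably negative value of $z_{k+2}$ delays the next handover until this one is complete. Crowd aversion costs a fraction $O(1/\kappa)$ of the score each time. After $K$ handovers the time scale has shrunk by $4^K$, and a fraction $e^{-O(K/\kappa)}$ of the score remains.

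Two further devices are needed. First, all scores start at zero. Small drifts therefore build up the negative scores during a long waiting period, after which a clock and two timers charge relay $0$. Second, a general regularizer does not switch a relay off completely, and the fast relays must wait exponentially long on their own time scale. A light second group at each node, its \emph{anchor}, holds the score in place while it waits.

\section{Related work}\label{sec:related}

Mirror descent for MFGs goes back to Hadikhanloo \cite{Had}. The version with $Q$-functions and the function $H$ are due to Perolat et al.\ \cite{Perolat}. Muller et al.\ \cite{Muller} bound its time-averaged regret by $O(1/t)$ in continuous time. The survey \cite{GL} notes that convergence of the discrete iteration needs a separate analysis. Rates are known for regularized games \cite{Zhang,Isobe}, and \cite{Isobe} also proves convergence of a proximal point method in monotone games. The recent preprint \cite{MP} obtains $O(1/t)$ last-iterate bounds for Mirror-Prox, under a strong monotonicity condition on state--action measures.

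For mirror descent in continuous games, exponential rates hold under strong monotonicity relative to the regularizer \cite{GP}. Local rates depend on the geometry of the regularizer at the solution \cite{Azizian}. Condition \eqref{eq:mon} involves only the state distribution, which may respond very weakly to some changes of policy and strongly to others. The food chain uses this range of scales. In unconstrained cocoercive games, Euclidean gradient play has a dimension-free polynomial last-iterate rate \cite{Lin}, in contrast with Corollary~\ref{cor:more}(b).

The closest lower bound is that of Cai et al.\ \cite{Cai}. They show that optimistic multiplicative weights and related methods have no uniform last-iterate rate in zero-sum matrix games; see also \cite{Laz}. Those games are not strongly monotone. In our setting a uniform rate does exist, and the question is its exponent. Our timers and the example of Theorem~\ref{thm:pot} use their idea that an action with a very negative score stays unused long after it has become profitable.

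Several other ideas are borrowed. Lemma~\ref{lem:conc} is a self-improvement estimate in the spirit of Gehring's lemma \cite{Gehring}. Delayed, abrupt transfers of energy to faster scales are the design principle of Tao's blowup for an averaged Navier--Stokes equation \cite{Tao}. Conservation of energy by mirror descent in network zero-sum games appears in \cite{MPP}. The upper bound in Theorem~\ref{thm:pot} is the usual argument from concave maximization.

\section{Conclusion}

In strongly monotone MFGs, OMD converges at a rate that does not depend on the number of states, and the best such rate is $t^{-\Theta(1/\kappa)}$. Changing the regularizer or using smaller steps does not improve it. The bad iterates are rare, so it is safe to monitor the exploitability and stop when it is small. Running the algorithm for longer and keeping the last policy has a much weaker guarantee.

We have not determined the constant in the exponent, and our upper and lower constants are far apart. The unbounded crowd aversion $-\log\mu(x)$ used in the experiments of \cite{Perolat} does not satisfy \eqref{eq:lip} and is not covered. It would also be interesting to know the worst-case rate when the number of states is fixed.

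\appendix

\section{No concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $\tau_1$ with $E(\tau_1)>0$ and work on $[\tau_1,T]$. Put
\[
W=\int_0^\tau u,\qquad X=\frac{W^2}{\tau E},\qquad \tilde X=\max(X,\kappa^{-2}),\qquad G=\tau(\log E)'=\frac{\tau(g+u^2)}E.
\]
By Cauchy--Schwarz, $X\le1$. The function $\log\tilde X$ is Lipschitz. We claim that almost everywhere
\begin{equation}\label{eq:claim}
\tau(\log\tilde X)'\le2\kappa G-1.
\end{equation}

Where $X\le\kappa^{-2}$, the left side vanishes almost everywhere. There the hypothesis gives
\[
E\le\tau g+u\sqrt{\tau E}\le\tau(g+u^2)+E/4.
\]
So $G\ge3/4$, and \eqref{eq:claim} holds.

Where $X>\kappa^{-2}$, put $a=\tau g/E$ and $q=\tau u/W$. Then $G=a+q^2X$, the hypothesis reads $a+\kappa qX\ge1$, and the left side of \eqref{eq:claim} is $2q-1-G$. It suffices to show that $q\le\kappa G$. If $q\le\kappa$, then $\kappa G\ge q(a+\kappa qX)\ge q$. If $q>\kappa$, then $\kappa G\ge\kappa q^2X\ge q$.

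Integrating \eqref{eq:claim} against $d\tau/\tau$ gives $-2\log\kappa\le2\kappa\log(E(T)/E(\tau_1))-\log(T/\tau_1)$. The lemma follows since $\kappa^{1/\kappa}\le2$.
\end{proof}

\section{Discrete Time Online Mirror Descent}\label{app:disc}

Define the discretization error
\[
\beta_t=\frac1{\alpha_t}\sum_{i,n}\max_x\Big[h^*(y^i_{n,t+1}(x,\cdot))-h^*(y^i_{n,t}(x,\cdot))-\alpha_t\ip{\pi^i_{n,t}(\cdot|x)}{Q^i_{n,t}(x,\cdot)}\Big]\ge0.
\]
By \eqref{eq:pdl}, for every policy $\pi'$,
\begin{equation}\label{eq:Hd}
H(\pi',y_{t+1})-H(\pi',y_t)\le-\alpha_t\ip{\rho^{\pi'}-\rho_t}{r_t}+\alpha_t\beta_t.
\end{equation}
Taking $\pi'=\pi^*$ gives
\begin{equation}\label{eq:energy}
\sum_{t\le T}\alpha_te_t\le\bN\Omega+\sum_{t\le T}\alpha_t\beta_t.
\end{equation}

\begin{lemma}\label{lem:disc}
Let $S=\lceil T/2\rceil$ and $A=\sum_{t=S}^T\alpha_t$. Suppose that $A\ge1$, that $\alpha_t\le2\alpha_{t+1}$ for all $t$, and that $\beta_t\le u_t^2/8+b$ for $S\le t\le T$, where $b\ge0$. Then
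\[
\phi(\pi_T)^3\le768\,\kappa\bN^5A^{-1/(4\kappa)}\Big(\sum_{t\le T}\alpha_te_t+3bA\Big).
\]
\end{lemma}
\begin{proof}
For $S\le s\le T$ let $\tau_s=\sum_{t=s+1}^T\alpha_t$. If $s<T$, then $\alpha_s\le2\tau_s$. Sum \eqref{eq:Hd} from $s$ to $T$ with $\pi'=\pi_s$. The inner product vanishes at $t=s$, and Lemma~\ref{lem:basic} bounds the others. We get
\[
\sum_{t=s+1}^T\alpha_t\big(g_t+\tfrac78u_t^2\big)\le\tau_s\big(g_s+\tfrac14u_s^2+3b\big)+\kappa u_s\sum_{t=s+1}^T\alpha_tu_t.
\]
Put $G_t=g_t+u_t^2/4$ and $U_t=(u_t^2/2+3b)^{1/2}$. Since $U_sU_t\ge u_su_t/2+3b$,
\[
\sum_{t=s+1}^T\alpha_t(G_t+U_t^2)\le\tau_sG_s+2\kappa U_s\sum_{t=s+1}^T\alpha_tU_t.
\]
This is trivial for $s=T$. Let $G,U$ be the step functions on $(0,A]$ equal to $G_s,U_s$ on $(\tau_s,\tau_s+\alpha_s]$. They satisfy the hypothesis of Lemma~\ref{lem:conc} with $2\kappa$ in place of $\kappa$. Indeed, within each interval the left side grows at rate $G_s+U_s^2$, and the right side at rate $G_s+2\kappa U_s^2$.

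Let $\tau=\phi(\pi_T)/(12\bN^3)\le1$. If $\tau_s\le\tau$, then $\|y_T-y_s\|_\infty\le2\bN\tau$, so $\phi(\pi_s)\ge\phi(\pi_T)/2$. Also $\phi(\pi_s)^2\le8\kappa\bN^2(G_s+U_s^2)$. Therefore
\[
\frac{\tau\,\phi(\pi_T)^2}4\le8\kappa\bN^2\cdot2A^{-1/(4\kappa)}\Big(\sum_{t\le T}\alpha_te_t+3bA\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Since $\Gamma$ is $1$-Lipschitz, $\beta_t\le\bN^3\alpha_t/2$. By \eqref{eq:energy}, $\sum_{t\le T}\alpha_te_t=O(\bN^3\Omega\log2T)$. Apply Lemma~\ref{lem:disc} with $b=\bN^3\alpha_S/2$. We have $bA\le\bN^3$ and $A\ge\sqrt T/3$, which proves the claim for $T\ge9$. For $T<9$ use $\phi\le2\bN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $w_t$ be the maximum over $(i,n,x)$ of the standard deviation of $Q^i_{n,t}(x,a)$ under $a\sim\pi^i_{n,t}(\cdot|x)$. We have $w_t\le\bN$ and $2\alpha\bN\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
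\begin{equation}\label{eq:beta}
\beta_t\le\alpha\bN w_t^2\le\alpha\bN^2w_t.
\end{equation}
We bound $w_t$ by comparison with the decision problem whose reward is frozen at $r(\mu^*)$. Let $Q^*,V^*$ be its optimal value functions, defined at all states, and let $\Delta=V^*-Q^*\in[0,2\bN]$. Let $\bar Q_t,\bar V_t$ be the value functions of $\pi_t$ in that problem. Replacing $r_t$ by $r(\mu^*)$ changes the value functions of any policy by at most
\[
\sum_n\|f(\mu_{n,t})-f(\mu^*_n)\|_\infty\le\delta_t:=\sqrt{\kappa\bN}\,u_t.
\]

\emph{Step 1: $y_t$ is close to $\alpha tQ^*$.} Inequality \eqref{eq:Hd} holds equally for a single player who starts from any $(i,n,x)$. Apply it with a policy $\pi'$ that is greedy for $Q^*$, and sum over time. At every $(i,n,x)$ we get
\[
0\le\sum_{s<t}\alpha(V^*-\bar V_s)\le\bN\Omega+\sum_{s<t}\alpha(\beta_s+2\delta_s).
\]
Now $Q^*-\bar Q_s$ is an average of $V^*-\bar V_s$ at the next date, with weights independent of $s$. Hence
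\[
\|y_t-\alpha tQ^*\|_\infty\le Z_t:=\bN\Omega+\sum_{s<t}\alpha(\beta_s+3\delta_s).
\]

\emph{Step 2: the standard deviation.} By Step 1, $\pi_t(a|x)\le\exp(2Z_t-\alpha t\Delta(x,a))$. So, under $\pi_t(\cdot|x)$, the event $\alpha t\Delta>2Z_t+\Omega+z$ has probability at most $e^{-z}$. The root mean square of $\Delta$ at every state is thus at most
\[
\zeta_t:=\min\big(2\bN,\,5Z_t/(\alpha t)\big),\qquad\zeta_0:=2\bN.
\]
Since $Q^*-\bar Q_t$ is the expected sum of $\Delta$ over later dates, $0\le Q^*-\bar Q_t\le N\zeta_t$. Writing $Q_t-V^*=(Q_t-\bar Q_t)+(\bar Q_t-Q^*)-\Delta$, we obtain
\begin{equation}\label{eq:w}
w_t\le\bN\zeta_t+\delta_t.
\end{equation}

\emph{Step 3: summability.} Write $|z|^2=\sum_{t\le T}\alpha z_t^2$. The sequence $\min(2\bN,5\bN\Omega/(\alpha t))$ has norm at most $5\bN\sqrt\Omega$. By Hardy's inequality, the averages $t^{-1}\sum_{s<t}z_s$ of a sequence $z$ have norm at most $2|z|$. So \eqref{eq:beta} and \eqref{eq:w} give
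\[
|w|\le5\bN^2\sqrt\Omega+10\alpha\bN^3|w|+31\bN|\delta|,\qquad\text{hence}\qquad|w|\le10\bN^2\sqrt\Omega+62\bN|\delta|.
\]
Using \eqref{eq:beta} again and $\alpha\le\bar\alpha$,
\[
\sum_{t\le T}\alpha\beta_t\le\alpha\big(200\bN^5\Omega+7688\,\kappa\bN^4|u|^2\big)\le0.01\,\bN\Omega+0.4\sum_{t\le T}\alpha e_t.
\]
With \eqref{eq:energy}, and since $T$ is arbitrary,
\begin{equation}\label{eq:sum}
\sum_t\alpha e_t\le2\bN\Omega,\qquad\sum_t\alpha\beta_t\le\bN\Omega.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:sum} and Cauchy--Schwarz, $Z_t\le2\bN\Omega+3\bN\sqrt{2\kappa\Omega\alpha t}$. As $\min(a,b)\le\sqrt{ab}$, it follows that $\zeta_t\le26\bN\sqrt{\kappa\Omega/(\alpha t)}$. Then \eqref{eq:beta} and \eqref{eq:w} give $\beta_t\le u_t^2/8+\bN\Omega/(10\alpha t)$. If $\alpha T\ge2$, apply Lemma~\ref{lem:disc} with $b=\bN\Omega/(5\alpha T)$ and $\alpha T/2\le A\le\alpha T$. Its last factor is at most $3\bN\Omega$, and $768\cdot3\cdot2^{1/4}<15^3$. If $\alpha T<2$, use $\phi\le2\bN$.
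\end{proof}

\section{The lower bound}\label{app:lower}

In this appendix $c$, $C$ and the constants in $O(\cdot)$ depend only on $h$. We fix three further constants, in the order $C_1,C_2,C_0$, each large enough in terms of $h$ and the previous ones.

\subsection{Trajectories}

Let $\sigma(y)$ be the probability of action $1$ when its score exceeds that of action $0$ by $y$. It is the derivative of $y\mapsto h^*(0,y,\dots,y)$. So it is nondecreasing and $1$-Lipschitz, and $0<\sigma(0)<1$. Since $h$ is bounded, so is $h^*(0,y,\dots,y)-\max(y,0)$. Hence
\begin{equation}\label{eq:tail}
\int_{\mathbb R}|\sigma(y)-\one_{y>0}|\,dy\le C,\qquad\text{and by monotonicity}\quad|\sigma(y)-\one_{y>0}|=o(1/|y|)\ \text{ as }|y|\to\infty.
\end{equation}
We embed a discrete run in continuous time by playing each iterate for a duration equal to its step size. Every run then satisfies, for each group $j$,
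\begin{equation}\label{eq:run}
p_j(t)=\sigma\Big(\int_0^td_j+\xi_j(t)\Big),\qquad|\xi_j(t)|\le|d_j(t)|+|d_j(t-\alpha)|,
\end{equation}
for a fixed $\alpha\ge0$, with $d_j=0$ at negative times. The optimistic and implicit schemes also satisfy \eqref{eq:run}; the delayed term is needed only for the former. We use no other property of the algorithm. As steps are at most $1$, the iterate played at time $t$ has index at least $t-1$.

\subsection{The network}

Let $\eta=6\lambda=12/\kappa\le1/8$ and $\theta=(1+\eta/4)^{-1}-2\eta\in[e^{-3\eta},1)$. Set
\[
Y=\Big(\frac{C_0K^2}{\eta\,\theta^K}\Big)^2,\quad Y_k=\theta^kY,\quad\delta=Y^{-1/2},\quad\Lambda=\frac{C_1K\sqrt Y}\eta,
\]
\[
m=Y^{-17},\quad b_k=2^{k-K-1},\quad\omega_k=\frac{mb_k^2}{72},\quad T_1=\frac{Y^2}{\omega_0},\quad t_0=T_1+\frac2{\omega_0}.
\]
Thus $K\Lambda=(C_1/C_0)Y_K$, $\delta\le\eta/C_0$ and $3\delta Y\le\Lambda$. Let $\gamma_0=\gamma_1=0$ and $\gamma_k=8Y_{k-2}/T_1$ for $k\ge2$. Fix $s_0>0$ with $\sigma(s_0)>\sigma(0)$, and put $\psi(s)=\int_0^s\sigma(s_0s')\,ds'$. Let $r_{\mathsf A}=1$ and $r_{\mathsf B}=1+Y^{-2}$.

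The graph consists of the path $0\to\dots\to K+1$, a clock $\mathsf C$ and timers $\mathsf A,\mathsf B$, with further edges $\mathsf C\to\mathsf A$, $\mathsf C\to\mathsf B$, $\mathsf A\to0$ and $0\to\mathsf B$. It is bipartite with maximum degree $3$. The groups are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
group & gain & mass & reference & drift\\
\midrule
relay of node $k$ & $b_k$ & $m$ & $0$ & $-\gamma_k$\\
anchor of node $k$ & $b_k$ & $\delta m$ & $\sigma(0)$ & $0$\\
timer $\nu\in\{\mathsf A,\mathsf B\}$ & $b_0/(2Y^3)$ & $mY^4$ & $0$ & $-Y^4\psi(r_\nu)/(r_\nu T_1)$\\
clock & $b_0/Y^{11}$ & $mY^{16}$ & $0$ & $s_0/T_1$\\
\bottomrule
\end{tabular}
\end{center}
The total mass is at most $2/Y$ and the drifts are at most $1/8$ in absolute value. Lemma~\ref{lem:net} gives a game with $O(K)$ states.

Let $p_k,\hat p_k$ be the probabilities of the relay and the anchor of node $k$. Put
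\[
v_k=p_k+\delta(\hat p_k-\sigma(0))\in[-\delta,1+\delta],\qquad v_{-1}=Y(p_{\mathsf A}-p_{\mathsf B}),\qquad v_{K+2}=0.
\]
Let $y_k$ and $z_k$ be the integrals $\int_0^td_j$ for the anchor and the relay. By Lemma~\ref{lem:net},
\begin{equation}\label{eq:chain}
\dot y_k=\omega_k(v_{k-1}-4v_{k+1}-\eta v_k),\qquad z_k=y_k-\gamma_kt,
\end{equation}
\begin{equation}\label{eq:aux}
T_1d_{\mathsf C}=s_0+O(Y^{-4}),\qquad T_1d_\nu=Y^4\big(p_{\mathsf C}-\psi(r_\nu)/r_\nu\big)+O(1)\quad(\nu=\mathsf A,\mathsf B).
\end{equation}
Every $d_j$ is $O(mY^2)$, so every $|\xi_j|$ is at most $Y^{-4}$.

Call node $k$ \emph{off} if $z_k\le-\Lambda$ and \emph{on} if $z_k\ge\Lambda$. By \eqref{eq:tail}, an off node has $p_k\le\delta$ and $|v_k|\le2\delta$. An on node has $p_k\ge1-\delta$ and $|v_k-1|\le2\delta$.

\subsection{The timers produce one pulse}

\begin{lemma}\label{lem:pulse}
We have $\omega_0\int_0^{2T_1}|v_{-1}-Y\one_{[T_1,\,T_1+1/\omega_0]}|\,dt\le C/Y$. Moreover, $|v_{-1}|\le\delta$ on $[t_0,2T_1]$.
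\end{lemma}
\begin{proof}
Let $s=t/T_1\in[0,2]$. By \eqref{eq:run} and \eqref{eq:aux}, $p_{\mathsf C}=\sigma(s_0s)+O(Y^{-4})$. Hence
\[
p_\nu=\sigma\big(Y^4\psi_\nu(s)+O(1)\big),\qquad\psi_\nu(s)=\psi(s)-s\,\psi(r_\nu)/r_\nu.
\]
The function $\psi$ is convex, vanishes at $0$ and is not affine on $[0,1]$. So $\psi_\nu$ is convex, vanishes at $0$ and $r_\nu$, and $\psi_\nu(1/2)\le\psi_{\mathsf A}(1/2)<0$. It is therefore negative on $(0,r_\nu)$, positive beyond $r_\nu$, and $|\psi_\nu(s)|\ge c\min(s,|s-r_\nu|)$. By \eqref{eq:tail},
\[
\int_0^{2T_1}|p_\nu-\one_{t>r_\nu T_1}|\,dt\le CT_1Y^{-4}=C/(\omega_0Y^2).
\]
This proves the first claim, since $r_{\mathsf B}T_1=T_1+1/\omega_0$. For $t\ge t_0$ we have $s-r_\nu\ge Y^{-2}$, so $1-p_\nu\le C/Y^2$ and $|v_{-1}|\le C/Y\le\delta$.
\end{proof}

\subsection{The nodes ahead of the handover stay in place}

For $0\le k<K$, let $t_{k+1}$ be the first time $t\ge t_k$ at which $z_{k+2}\ge-\Lambda$, or $t_k+3Y_k/\omega_{k+1}$ if that is earlier. Then node $k+2$ is off on $[t_k,t_{k+1})$, and $t_K\le T_1+(Y+2)/\omega_0\le2T_1$. In particular,
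\begin{equation}\label{eq:drift}
\gamma_jt=8Y_{j-2}+O(1)\qquad(j\ge2,\ T_1\le t\le t_K).
\end{equation}
Put $\tau_0=T_1$, $\tau_1=t_0$ and $\tau_j=t_{j-2}$ for $2\le j\le K+1$.

\begin{lemma}\label{lem:wait}
For every node $j$ of the path, $|y_j(t)|\le\Lambda$ for $t\le\tau_j$.
\end{lemma}
\begin{proof}
Let $S(y)=\int_{-\infty}^y\sigma$ and $\tilde S(y)=S(y)-S(0)-\sigma(0)y$. Both are nonnegative, and $\tilde S(y)\ge c|y|-C$ because $0<\sigma(0)<1$. Define $\Phi_j=S(z_j)+\delta\tilde S(y_j)$. With $\xi_j,\hat\xi_j$ the errors of the relay and the anchor, $\gamma_j\ge0$ gives
\[
\dot\Phi_j\le v_j\dot y_j+(|\xi_j|+|\hat\xi_j|)\,|\dot y_j|.
\]
By \eqref{eq:run} and Cauchy--Schwarz, for every $\tau$,
\begin{equation}\label{eq:Phi}
\Phi_j(\tau)\le S(0)+\int_0^\tau\big(v_j\dot y_j+5\dot y_j^2+\gamma_j^2\big)\,dt.
\end{equation}
The predator--prey terms in \eqref{eq:chain} telescope. Also, $\omega_j\le m$ and $m/\eta$ is as small as we wish. So for each $i$,
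\[
\sum_{j\ge i}v_j\dot y_j=\omega_iv_{i-1}v_i-\eta\sum_{j\ge i}\omega_jv_j^2,\qquad5\sum_{j\ge i}\dot y_j^2\le\frac\eta2\Big(\omega_iv_{i-1}^2+\sum_{j\ge i}\omega_jv_j^2\Big).
\]
Using $v_{i-1}v_i\le v_{i-1}^2/(2\eta)+\eta v_i^2/2$, we obtain
\begin{equation}\label{eq:flux}
\sum_{j\ge i}\big(v_j\dot y_j+5\dot y_j^2\big)\le\omega_iv_{i-1}^2/\eta.
\end{equation}

Sum \eqref{eq:Phi} over $j$, with $\tau=\min(t,\tau_j)$. At each time the nodes that contribute form a set $\{j\ge i\}$, so \eqref{eq:flux} applies. The integral of $\omega_iv_{i-1}^2$ is $O(1)$ on each of the following intervals.
\begin{itemize}
\item On $[0,T_1)$ we have $i=0$. Use Lemma~\ref{lem:pulse} and $|v_{-1}|\le Y$.
\item On $[T_1,t_0)$ we have $i=1$. The length is $2/\omega_0$ and $|v_0|\le2$.
\item On $[t_k,t_{k+1})$ we have $i=k+3$, or the set is empty. The length is at most $3Y/\omega_{k+1}$ and $v_{k+2}^2\le4/Y$.
\end{itemize}
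Finally, $2T_1\sum_j\gamma_j^2=O(K\omega_0)$. Thus $\sum_j\Phi_j(\min(t,\tau_j))\le CK/\eta$. For $t\le\tau_j$ this gives $|y_j(t)|\le CK/(\eta\delta)$, which is at most $\Lambda$ when $C_1$ is large.
\end{proof}

\subsection{The handovers}

\begin{lemma}\label{lem:hand}
For $0\le k\le K$, at time $t_k$,
\[
|z_k-Y_k|\le C_2(k+1)\Lambda,\qquad|z_{k+1}|\le\Lambda,\qquad z_j\le-Y_K/4+k\Lambda\quad(0\le j<k).
\]
If $k\ge1$, then moreover $z_{k+1}(t_k)=-\Lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wait}, $|z_0(T_1)|\le\Lambda$ and $|z_1(t_0)|\le\Lambda$. By \eqref{eq:chain} and Lemma~\ref{lem:pulse}, $z_0$ increases by $Y+O(1)$ on $[T_1,t_0]$. This proves the case $k=0$.

Assume the claim for some $k<K$. We use the time $s=\omega_{k+1}(t-t_k)\in[0,\bar s]$, where $\bar s\le3Y_k$ corresponds to $t_{k+1}$. Primes denote $d/ds$. By the choice of $C_0$, the quantity $C_2(K+1)\Lambda$ is as small a fraction of $Y_K$ as we wish.

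\emph{The other nodes.} As long as all nodes $j<k$ are off, \eqref{eq:chain} gives $z_j'\le(2\delta+4\delta+\delta)/16\le\delta$ for each of them. So they rise by at most $3\delta Y\le\Lambda$. They therefore stay off, and satisfy the required bound at $t_{k+1}$. In particular $|v_{k-1}|\le2\delta$ throughout; for $k=0$ this is Lemma~\ref{lem:pulse}. By Lemma~\ref{lem:wait} and \eqref{eq:drift}, node $k+3$ is off throughout if it exists, and $z_{k+2}(0)=-8Y_k+O(\Lambda)$. Node $k+2$ is off by the definition of $\bar s$. Since $\gamma_j/\omega_{k+1}\le8/Y\le\delta$, equation \eqref{eq:chain} reduces to
\begin{equation}\label{eq:three}
z_k'=-p_{k+1}-\tfrac\eta4p_k+O(\delta),\qquad z_{k+1}'=p_k-\eta p_{k+1}+O(\delta),\qquad z_{k+2}'=4p_{k+1}+O(\delta).
\end{equation}
Terms of size $O(\delta)$ integrate to $O(\Lambda)$ over $[0,\bar s]$.

\emph{First phase.} Let $s_1$ be the first time at which $z_k=\Lambda$, or $\bar s$ if there is none. On $[0,s_1]$ node $k$ is on, so $z_{k+1}'\ge1/2$, and node $k+1$ is on once $s\ge4\Lambda$. For $s\le s_1$, both $\int_0^sp_k$ and $\int_0^sp_{k+1}$ therefore equal $s+O(\Lambda)$, and
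\[
z_k(s)=z_k(0)-(1+\eta/4)s+O(\Lambda),\qquad z_{k+2}(s)=-8Y_k+4s+O(\Lambda).
\]
The first formula gives $s_1\le1.1Y_k$. The second then gives $z_{k+2}(s_1)<-\Lambda$. So $s_1<\bar s$, and
\[
s_1=\frac{z_k(0)}{1+\eta/4}+O(\Lambda)\in[0.9Y_k,\,1.1Y_k].
\]

\emph{Second phase.} On $[s_1,\bar s]$ we have $z_{k+1}\ge s_1-3\eta Y_k-O(\Lambda)\ge\Lambda$, so node $k+1$ stays on. Hence $z_k'\le-1/2$, and node $k$ is off once $s\ge s_1+4\Lambda$. On this interval, $\int_0^sp_k=s_1+O(\Lambda)$ and $\int_0^sp_{k+1}=s+O(\Lambda)$. The formula for $z_{k+2}$ thus remains valid. It shows that $\bar s=2Y_k+O(\Lambda)<3Y_k$ and $z_{k+2}(\bar s)=-\Lambda$. Consequently $z_k(\bar s)\le\Lambda-(\bar s-s_1)/2\le-Y_k/4$, and
\[
z_{k+1}(\bar s)=s_1-2\eta Y_k+O(\Lambda)=Y_{k+1}+\frac{z_k(0)-Y_k}{1+\eta/4}+O(\Lambda).
\]
The last implied constant does not depend on $C_2$. This completes the induction when $C_2$ is large.
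\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At time $t_K\ge T_1\ge4^K+1$, node $K$ is on and nodes $K-1$ and $K+1$ are off. By \eqref{eq:chain}, the relay of node $K$ has
\[
d\le\omega_K\big(10\delta-\eta(1-2\delta)\big)\le-\eta\omega_K/2.
\]
Since $p_K\ge1/2$ and $\omega_K=m/288$, \eqref{eq:phi} gives
\[
\phi\ge\frac{\eta m^2}{1152}=\frac\eta{1152}\Big(\frac{\eta\,\theta^K}{C_0K^2}\Big)^{68}\ge c_h(\kappa K)^{-136}e^{-2448K/\kappa}.\qedhere
\]
\end{proof}

\section{Potential games}\label{app:pot}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
\emph{Upper bound.} Let $f=\nabla F$ and $W(\rho)=\ip\rho{\bar r}+\sum_nF(\mu_n)$. This function is concave on the convex set of state--action distributions induced by policies, and its gradient is $r(\mu)$. Let $\rho^*$ maximize it. By \eqref{eq:pdl}, for almost every $t$,
\[
\frac d{dt}W(\rho_t)=\sum_{i,n,x}\mu^i_{n,t}(x)\,\ip{\dot\pi^i_{n,t}(\cdot|x)}{\dot y^i_{n,t}(x,\cdot)}\ge0,
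\]
because $\Gamma$ is the gradient of a convex function. By concavity, $W(\rho^*)-W(\rho_t)\le\ip{\rho^*-\rho_t}{r_t}$. Integrating \eqref{eq:H} then gives $W(\rho^*)-W(\rho_t)\le\bN\Omega/t$. By \eqref{eq:lip}, moving a fraction $s$ of the way toward a best response increases $W$ by at least $s\phi(\pi_t)-2s^2\bN^2$. Taking $s=\phi(\pi_t)/(4\bN^2)\le1$ gives $\phi(\pi_t)^2/(8\bN^2)\le\bN\Omega/t$.

\emph{Lower bound.} We use $\sigma$ and \eqref{eq:run} from Appendix~\ref{app:lower}. One population has two groups of mass $1/2$, with gains $b_1=\varepsilon$ and $b_2=1$. Any other population is idle. A player of group $j$ who plays $a$ moves to $x^\pm$ with probability $(1\pm b_ja)/2$, and then to the idle state. Group 2 receives $\varepsilon\vartheta/8$ for action $1$, where $\vartheta=\sigma(0)/2$. With $f(\mu)=-\mu/2$,
\[
8d_1=-\varepsilon(\varepsilon p_1+p_2),\qquad8d_2=\varepsilon(\vartheta-p_1)-p_2.
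\]
In particular $|\xi_1|\le\varepsilon$ and $|\xi_2|\le1$.

Let $\chi'=-\sigma(\chi)$ with $\chi(0)=0$, and put $I(s)=\int_0^s(\vartheta-\sigma(\chi))$. As $\sigma(\chi)$ decreases from $2\vartheta$ to $0$, the function $I$ is convex, and there is $s_*$ with $I(s_*)<0<I'(s_*)$. Take $\varepsilon=\sqrt{8s_*/T}$ and use the time $s=\varepsilon^2t/8$. Put $I_\varepsilon(s)=\int_0^s(\vartheta-p_1)\,ds'$ and $R=\frac18\int_0^tp_2\,dt'$. Then
\[
\int_0^td_1=-\int_0^sp_1\,ds'-\varepsilon R,\qquad\int_0^td_2=I_\varepsilon(s)/\varepsilon-R.
\]

Consider the largest initial interval of $[0,s_*]$ on which $I_\varepsilon\le\varepsilon$. There $dR/dt\le\sigma(2-R)$. By \eqref{eq:tail}, $R\,\sigma(2-R)\to0$ as $R\to\infty$. So $R^2=o(T)$, that is, $\varepsilon R\to0$ uniformly as $T\to\infty$. Gronwall's lemma gives $p_1-\sigma(\chi)\to0$ uniformly on this interval. By convexity, $I_\varepsilon(s)\le s\,(I(s_*)/s_*+o(1))\le0$ there, so the interval is all of $[0,s_*]$.

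At time $T$ we thus have $p_2\le\sigma(1-c/\varepsilon)=o(\varepsilon)$ and $8d_2=\varepsilon(I'(s_*)+o(1))$. By \eqref{eq:phi}, $\phi\ge(1-p_2)d_2/2\ge c_hT^{-1/2}$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:settle}]
For the upper bound, solve the inequalities of Theorem~\ref{thm:upper} for $t$. The restriction on $\varepsilon$ absorbs the prefactors and $1/\bar\alpha$. In case (c), use $\log2t=O(\kappa\,t^{1/(16\kappa)})$.

For the lower bound with $\kappa\ge96$, let $C$ be the constant of Theorem~\ref{thm:lower} and take $K=\lceil\kappa\log(1/\varepsilon)/(4C)\rceil$. The exploitability in that theorem is then at least $c_h'\,\varepsilon^{1/4}(\kappa^2\log(1/\varepsilon))^{-C}$. This exceeds $\varepsilon$ when $\varepsilon\le\varepsilon_0\kappa^{-4C}$, and $4^K\ge(1/\varepsilon)^{\kappa/(4C)}$. For $\kappa<96$, the games of Theorem~\ref{thm:pot} are $1$-conditioned and give $T(\varepsilon,\kappa)\ge1/\varepsilon$ for small $\varepsilon$.
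\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hit}]
Combine $\phi(\pi_t)^2\le6\kappa\bN^2e_t$ with the first inequality of \eqref{eq:two}, or with \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
For (a), take $\kappa=96K$ in Theorem~\ref{thm:lower}.

For (b), multiply all rewards of that game by $\lambda=2/\kappa$. The new coupling has strong monotonicity constant $\lambda^2/2$ and squared Lipschitz constant $\lambda^2(1+\lambda^2)/4\le\lambda^2/2$. It is therefore $1$-cocoercive. A run in the new game is a run in the old one, slowed down by the factor $\lambda$. The exploitability is multiplied by $\lambda$.

For (c), apply Lemma~\ref{lem:net} to the disjoint union of the networks of Appendix~\ref{app:lower} over all $K\ge1$. Their masses are at most $2/(C_0^2K^4)$, and so sum to at most $1$. They evolve independently, and their contributions to \eqref{eq:phi} add up. For large $K$, the bound of Theorem~\ref{thm:lower} at a time $t\ge4^K$ is at least $t^{-C/\kappa}$.
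\end{proof}

\end{document}
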